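# Sharp Reassignment Bounds for Maximum Utility Pricing with Gross Substitutes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Myklebust, Sharpe and Tunçel proved that if each customer segment buys at most one product, then two feasible assignments differing in $\ell$ segments are joined by $\ell$ feasible single reassignments. We extend this theorem to segments that buy bundles under gross substitutes (M♮-concave, possibly multi-unit) valuations. Unchanged segments need not move, and a segment buying at most $r$ units needs at most $r$ one-unit exchanges. This bound is sharp. If one of the two assignments is full-dimensional, the path respects every product supply limit that both ends respect. If both are, its steps can be grouped so that full dimension is maintained. When a step may replace a whole bundle, we show that the worst-case distance is exactly the length of a certain shortest common supersequence. If each changed segment differs by one exchange, this is the length of a shortest word containing all permutations of $\ell$ letters. One segment without the substitutes property already suffices to make reachability under supply limits PSPACE-hard.

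**Keywords:** product pricing, gross substitutes, exchange properties, reconfiguration, Stackelberg games

**AMS Subject Classification:** 90C27, 91B24, 05B35, 68R15, 68Q17

## 1 Introduction

In maximum utility pricing, a company posts prices and each customer segment makes a purchase of largest surplus. An assignment of purchases to segments is *feasible* if some prices induce it. Heuristics such as that of Dobson and Kalish [4] search the feasible assignments by reassigning one segment at a time. It is therefore natural to ask how many such steps separate two feasible assignments.

For unit-demand segments, Myklebust, Sharpe and Tunçel [12, Theorem 18] showed that the distance is the number $\ell$ of segments on which the assignments differ. They also showed that such a path may have to visit lower-dimensional price polyhedra, and raised the problem of finding moves that avoid them [12, Example 14]. Their exchange property fails for a customer who buys a spanning tree [12, Example 21].

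The number $\ell$ cannot be lowered. We improve the theorem by widening its scope and strengthening its conclusion. We allow all gross substitutes valuations, which include unit demand and the purchase of a cheapest matroid basis. For this class we prove two sharp bounds. The first depends on the bundle sizes and equals $\ell$ for unit demand. The second depends only on how much the two assignments differ. We also maintain supply limits and full dimension under nondegeneracy hypotheses, which goes beyond [12] even for unit demand.

Two earlier ideas are used in our first proof. Ardila and Develin [1, proof of Theorem 3.6] follow a tropical line segment through a tropical hyperplane arrangement. In pricing terms, their argument essentially gives the unit-demand theorem, and we use the same curve. Segal-Halevi, Hassidim and Aumann [14] showed that the demand of one gross substitutes buyer flows towards products with smaller price increases. Our Lemma 3 is a version of this principle. Reachability among fair allocations without prices is studied in [5, 8]. We know of no earlier version of Theorems 2 and 9 for bundles.

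## 2 Notation and Fundamental Ingredients

There are $n$ segments and $m$ products, and segment $i$ has $N_i$ customers. Let $J:=\{0,1,\dots,m\}$, where $0$ is the null product. For $A\subseteq J$, write $\mathbf 1_A$ for its incidence vector and $x(A):=\sum_{j\in A}x_j$. The unit vectors are $e_j$.

Segment $i$ has a nonempty set of *bundles* $X_i\subseteq\{x\in\mathbb Z_+^J: x(J)=r_i\}$. Thus it buys at most $r_i$ units, and $x_0$ is the slack. Its *valuation* $v_i$ is real on $X_i$ and $-\infty$ elsewhere. Its surplus and demand set at prices $\pi\in\mathbb R^J$ are

$$U_i(x,\pi):=v_i(x)-\pi^\top x,\qquad D_i(\pi):=\arg\max_{x\in X_i}U_i(x,\pi).$$

Adding a constant to all $m+1$ prices leaves $D_i$ unchanged. We identify such vectors, and obtain the actual prices by normalizing $\pi_0=0$.

We call $i$ a *substitutes segment* if, for all $x,y\in X_i$ and all $j$ with $x_j>y_j$, there is $k$ with $x_k<y_k$ such that

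$$v_i(x)+v_i(y)\le v_i(x-e_j+e_k)+v_i(y+e_j-e_k).\tag{1}$$

This is M♮-concavity in the coordinates $1,\dots,m$; see Murota [11]. For monotone valuations on subsets of the products, Fujishige and Yang [6] proved it equivalent to the gross substitutes condition of Kelso and Crawford [9]. A *unit-demand* segment has $X_i=\{e_0,\dots,e_m\}$ and $v_i(e_j)=R_{ij}$, with $R_{i0}=0$. It satisfies (1) with equality.

The set $P$ of admissible prices may be given by any finite system of constraints $\pi_j-\pi_k\le c_{jk}$ with $j\ne k$ in $J$. This covers nonnegativity, price caps and fixed prices. In the examples and in Section 5, $P$ is the set of nonnegative prices.

An assignment $\theta=(x^1,\dots,x^n)$ is *supported* by $\pi\in P$ if $x^i\in D_i(\pi)$ for all $i$. As in [12, Section 4], this condition also applies to segments that buy nothing. The supporting prices form the *polyhedron induced by* $\theta$. We call $\theta$ *feasible* if this polyhedron is nonempty, and *full-dimensional* if it has dimension $m$.

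A *single reassignment* changes the bundle of one segment. It is *elementary* if it replaces $z$ by $z-e_j+e_k$, that is, if it moves one unit from $j$ to $k$. A reassignment is *feasible* if it joins two feasible assignments. For unit demand, every single reassignment is elementary.

Throughout, $\theta=(x^i)$ and $\theta'=(y^i)$ are supported by $\pi$ and $\pi'$ respectively, and $\delta:=\pi'-\pi$. Put $d_i:=\frac12\|x^i-y^i\|_1$. Put $\rho_i:=0$ if $x^i=y^i$, and otherwise

$$\rho_i:=\min\Big\{r_i,\ \sum_{j=1}^m\max\{x^i_j,y^i_j\}\Big\}.$$

When all segments are substitutes segments, we prove the following.

- At most $\sum_i\rho_i$ feasible elementary reassignments lead from $\theta$ to $\theta'$ (Theorem 2). This many can be necessary even if every $d_i$ is 1 (Example 6).
- If both assignments are full-dimensional, at most $\sum_i\rho_i$ steps across facets of full-dimensional polyhedra suffice (Theorem 4).
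- For given differences $d_i$, the worst-case number of single reassignments is exactly the number $L(d)$ of Definition 7 (Theorem 9).

Section 3 treats elementary reassignments. Section 4 treats arbitrary single reassignments and Stackelberg games. Section 5 shows what fails without (1).

## 3 Structural Results for Elementary Reassignments

In Sections 3 and 4, all segments are substitutes segments. We often use the following consequence of the finiteness of $X_i$: for small $\epsilon>0$,

$$D_i(q+\epsilon\mathbf 1_A)=\arg\min\{z(A):z\in D_i(q)\}.\tag{2}$$

### 3.1 A Path Between Two Feasible Assignments

We begin with two standard consequences of (1).

**Lemma 1 (Exchanges in Demand Sets).** *Let $z\in D_i(q)$.*

1. *Suppose $y\in D_i(p)$, $q\le p$, $q_j=p_j$ and $z_j>y_j$. Then there is $k$ with $q_k=p_k$ and $z_k<y_k$ such that $z-e_j+e_k\in D_i(q)$ and $y+e_j-e_k\in D_i(p)$.*
2. *If $z$ does not minimize $z(A)$ over $D_i(q)$, then $z-e_j+e_k\in D_i(q)$ for some $j\in A$ and $k\notin A$.*

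*Proof.* For the first part, take $k$ from (1). Then

$$U_i(z-e_j+e_k,q)+U_i(y+e_j-e_k,p)\ge U_i(z,q)+U_i(y,p)+(p_k-q_k).$$

Since $z$ and $y$ are optimal and $p_k\ge q_k$, both new bundles are optimal and $p_k=q_k$.

For the second part, choose $y\in D_i(q)$ with $y(A)<z(A)$ and $\|y-z\|_1$ smallest. Pick $j\in A$ with $z_j>y_j$, and apply the first part with $p=q$. If $k\in A$, then $y+e_j-e_k$ contradicts the choice of $y$. ∎

**Theorem 2.** *Let $\theta$ and $\theta'$ be feasible assignments for substitutes segments. They are joined by a sequence of feasible elementary reassignments in which each segment $i$ is reassigned at most $\rho_i$ times. Moreover, every assignment $(z^i)$ in the sequence has the following properties.*

1. *$z^i_j\le\max\{x^i_j,y^i_j\}$ for all $i$ and $j$.*
2. *The inequality $\sum_i z^i_j\le\max\{\sum_i x^i_j,\sum_i y^i_j\}$ fails for at most one $j$, and then by one unit.*
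3. *Suppose $\theta$ or $\theta'$ is full-dimensional. Then for each $j$, either $z^i_j\le x^i_j$ for all $i$, or $z^i_j\le y^i_j$ for all $i$. Hence every supply limit $\sum_iN_iz^i_j\le c_j$ satisfied by both $\theta$ and $\theta'$ holds throughout.*

*Proof.* Under the hypothesis of part 3, perturb $\pi$ or $\pi'$ so that the coordinates of $\delta$ are distinct. In all cases, define

$$q_j(t):=\min\{\pi_j+t,\ \pi'_j\}=\pi_j+\min\{t,\delta_j\},\qquad A(t):=\{j:\delta_j>t\}.$$

Each difference $q_j(t)-q_k(t)$ lies between $\pi_j-\pi_k$ and $\pi'_j-\pi'_k$, so $q(t)\in P$. Also $q(t)\le\pi'$, with equality exactly outside $A(t)$.

Start with $t=\min_j\delta_j$ and $z^i=x^i$. For every $i$ we maintain

$$z^i\in D_i(q(t)),\qquad z^i_j\le x^i_j\ \text{ if }\delta_j>t,\qquad z^i_j\le y^i_j\ \text{ if }\delta_j<t.\tag{3}$$

Repeat the following three steps.

*Step 1.* While some pair $i,j$ has $\delta_j=t$ and $z^i_j>y^i_j$, apply Lemma 1(1) with $p=\pi'$. It gives $k\notin A(t)$ with $z^i_k<y^i_k$ and $z^i-e_j+e_k\in D_i(q(t))$. Make this reassignment. When the step ends, $z^i\le y^i$ outside $A(t)$ for every $i$.

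*Step 2.* While some $z^i$ does not minimize $z(A(t))$ over $D_i(q(t))$, Lemma 1(2) gives a demanded bundle $z^i-e_j+e_k$ with $j\in A(t)$ and $k\notin A(t)$. We may assume $z^i_k<y^i_k$. Otherwise this bundle exceeds $y^i$ in coordinate $k$, and Lemma 1(1) lets us replace $k$ by some $k'\notin A(t)$ with $z^i_{k'}<y^i_{k'}$. Make this reassignment.

*Step 3.* If $A(t)=\emptyset$, stop. Otherwise increase $t$ as far as possible while all $z^i$ stay demanded, but not beyond the next coordinate of $\delta$. By (2), the increase is positive.

These steps preserve (3), so every assignment visited is feasible.

Suppose $z^i_k$ has just increased. Then $\delta_k\le t$ and $z^i_k\le y^i_k$, and both facts persist. So neither Step 1 nor Step 2 decreases $z^i_k$ later. Each coordinate therefore first decreases from $x^i_k$, and then increases through values at most $y^i_k$. This proves part 1. If $x^i=y^i$, part 1 and $z^i(J)=r_i$ show that segment $i$ never moves.

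For any other segment, let $a_j$ be the least value taken by $z^i_j$. The number of its reassignments is

$$\sum_{j\in J}(x^i_j-a_j)\le r_i-a_0.$$

At a moment when $z^i_0=a_0$, the right side equals $\sum_{j\ge1}z^i_j$, which is at most $\rho_i$.

Every value of $t$ visited is a coordinate of $\delta$ or causes a reassignment in Step 2. Hence the procedure stops. At that point $z^i\le y^i$, and so $z^i=y^i$.

For part 2, call $j$ *overloaded* if its inequality fails. No product is overloaded outside Step 1, and during Step 1 an overloaded product has $\delta_j=t$. Such a product has $z^i_j>y^i_j$ for some $i$, so we may always choose it next in Step 1. With this rule, the total overload never exceeds one.

For part 3, the coordinates of $\delta$ are distinct, so every move in Step 1 at $t=\delta_j$ leaves $j$. The first alternative holds for $j$ until that step ends, and the second holds afterwards. ∎

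For unit demand, $\rho_i=1$ for each changed segment, so Theorem 2 contains [12, Theorem 18]. The hypothesis in part 3 cannot be dropped. If two identical unit-demand segments trade products, every two-step path puts both on the same product.

**Lemma 3 (Monotonicity).** *Let $x\in D_i(p)$ and $y\in D_i(q)$. If $(q-p)_j>(q-p)_k$ for all $j\in A$ and $k\notin A$, then $y(A)\le x(A)$.*

*Proof.* Run the above procedure for segment $i$ alone, with unrestricted prices and $\delta=q-p$. Each unit moves from some $j$ to some $k$ with $\delta_j\ge\delta_k$. So no unit enters $A$ from outside. ∎

### 3.2 Adjacent Polyhedra of Full Dimension

A *block reassignment* is a set of elementary reassignments that all move a unit from the same $j$ to the same $k$. These moves solve the problem raised after [12, Example 14].

**Theorem 4.** *Let $\theta$ and $\theta'$ be full-dimensional assignments for substitutes segments. They are joined by at most $\sum_i\rho_i$ block reassignments such that every assignment visited is full-dimensional and consecutive polyhedra share a facet.*

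*Proof.* Consider the finitely many hyperplanes on which some segment has equal surplus for two distinct bundles. Normalize $\pi_0=\pi'_0=0$. For $A\subseteq J$, let $b_A$ agree with $\pi$ on $A$ and with $\pi'$ elsewhere. Each map $(\pi,\pi')\mapsto b_A$ is linear and onto the price space. We may thus choose $\pi$ and $\pi'$ in the interiors of their polyhedra so that:

- the coordinates of $\delta$ are distinct;
- no $b_A$ lies on one of the hyperplanes;
- no set $b_A+\mathbb R\mathbf 1_A$ meets the intersection of two distinct hyperplanes.

Indeed, these conditions exclude only finitely many proper affine subspaces. Now $q(t)=b_{A(t)}+t\mathbf 1_{A(t)}$. So $q(t)$ lies on at most one hyperplane, and on none for all but finitely many $t$. It also lies in the interior of $P$.

Group the reassignments of Theorem 2 by their value of $t$. A move from $j$ to $k$ places $q(t)$ on a hyperplane $H$ with normal $e_j-e_k$. Uniqueness of $H$ determines $\{j,k\}$, and $\delta_j>\delta_k$ determines the direction. Thus each group is a block reassignment.

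The resulting assignment is supported by $q(s)$ for $s$ slightly above $t$. This point lies on no hyperplane, so the assignment is full-dimensional. The polyhedra before and after the block meet in a common face contained in $H$. All demand sets are constant on a neighbourhood of $q(t)$ in $H$, so that face is a facet. ∎

### 3.3 Sharpness

Our lower bounds use bundles with a fixed number of units and no null product, written as

$$z=x+\sum_{g=1}^{m-1}h(g)(e_g-e_{g+1}).\tag{4}$$

Here $h(g)$ is the sum of the coordinates $1,\dots,g$ of $z-x$. With $\beta_g:=\pi_{g+1}-\pi_g$, the price of $z$ is $\pi^\top x-\sum_g\beta_gh(g)$. The next lemma is a special case of the M♮-concavity of laminar concave functions [11, Section 6.3].

**Lemma 5.** *Let each $\phi_g$ be concave on an interval of integers. Then $v(z):=\sum_g\phi_g(h(g))$ satisfies (1), also when $z$ is restricted to a box.*

*Proof.* Let $z,z'$ correspond to $h,h'$, and let $z_j>z'_j$. Put $\Delta:=h-h'$ and $\Delta(0)=\Delta(m)=0$, so that $\Delta(j)>\Delta(j-1)$. If $\Delta(j)>0$, take the least $k>j$ with $\Delta(k)\le0$. Otherwise take the greatest $k<j$ with $\Delta(k-1)\ge0$. In both cases $z_k<z'_k$. At every $g$ it affects, the exchange moves $h(g)$ and $h'(g)$ one unit towards each other. Concavity gives (1), and both new bundles stay in the box. ∎

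**Example 6.** *For every $r\ge1$, there is a market of two substitutes segments with $0/1$ bundles of size $r$ in which $d_1=d_2=1$, yet $\rho_1+\rho_2=2r$ elementary reassignments are needed.*

Let $m:=2r$, $x^1:=\{2,4,\dots,2r\}$ and $x^2:=\{3,5,\dots,2r-1\}\cup\{2r\}$. The bundles of segment $i$ are the $0/1$ vectors (4) with $x=x^i$ and $h=h_i\in\{0,1\}^{m-1}$. Equivalently, whenever $g$ is even and $g'=g\pm1$,

$$h_1(g)\le h_1(g'),\qquad h_2(g)\ge h_2(g').$$

Let $v_i:=\sum_g(-1)^{g+i}h_i(g)$. The assignment $\theta$ has $h_1=h_2\equiv0$ and is supported when $\beta\equiv-1$. The assignment $\theta'$ has $h_1=h_2\equiv1$ and is supported when $\beta\equiv1$. Each segment trades product $m$ for product $1$.

Consider a feasible assignment and an even $g$. Segment 1 is free to lower $h_1(g)$, so $h_1(g)=1$ requires $\beta_g\ge1$. Segment 2 is free to raise $h_2(g)$, so $h_2(g)=0$ requires $\beta_g\le-1$. Hence $h_1(g)\le h_2(g)$. Likewise, $h_2(g)\le h_1(g)$ for odd $g$.

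Put $f:=h_1+h_2$ and

$$\Phi:=\sum_{g=1}^{m-1}f(g)-\big|\{1\le g\le m-2: f(g)+f(g+1)\ge2\}\big|.$$

Up to reversal, an elementary reassignment raises one $h_i$ from 0 to 1 on an interval $I$. If $g,g+1\in I$, the inequalities just proved give $f(g)+f(g+1)\le1$ beforehand, and this sum is at least 2 afterwards. So the first term of $\Phi$ grows by $|I|$, and the number subtracted grows by between $|I|-1$ and $|I|+1$. Thus $\Phi$ changes by at most one per step. Finally, $\Phi(\theta)=0$ and $\Phi(\theta')=2(m-1)-(m-2)=2r$.

## 4 Structural Results for Single Reassignments

By Example 6, the differences $d_i$ alone do not bound the number of elementary reassignments. They do bound the number of single reassignments, and we now find the best such bound.

### 4.1 The Exact Worst Case

Number the changed segments $1,\dots,\ell$, and let $d:=(d_1,\dots,d_\ell)$.

**Definition 7.** A word over $\{1,\dots,\ell\}$ is *$d$-bounded* if consecutive letters differ and each letter $i$ occurs at most $d_i$ times. A word is *$d$-complete* if it contains every $d$-bounded word as a subsequence. Let $L(d)$ be the least length of a $d$-complete word. A word $w_1\cdots w_T$ is a *schedule* for $\theta,\theta'$ if there are feasible assignments $\theta=\theta_0,\dots,\theta_T=\theta'$ such that $\theta_{t-1}$ and $\theta_t$ differ at most in segment $w_t$.

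Repeating the word $12\cdots\ell$ cyclically shows that $L(d)\le(\ell-1)\sum_id_i+1$. A word is $(1,\dots,1)$-complete exactly when it contains all permutations. For this case, $L=\ell^2-2\ell+4$ when $3\le\ell\le7$ by Newey [13], and $L=(1-o(1))\ell^2$ by Kleitman and Kwiatkowski [10].

Sort $J$ by nonincreasing $\delta_j$, and let $A_g$ consist of its first $g$ elements, for $g=1,\dots,m$. Up to a constant vector, $\delta=\sum_g\gamma_g\mathbf 1_{A_g}$ with $\gamma\ge0$. For $0\le\lambda\le\gamma$, define

$$p(\lambda):=\pi+\sum_g\lambda_g\mathbf 1_{A_g},\qquad \mu^i_g(\lambda):=\min\{z(A_g):z\in D_i(p(\lambda))\}.$$

The sets $A_g$ are nested, so each price difference at $p(\lambda)$ lies between its values at $\pi$ and $\pi'$. Hence $p(\lambda)\in P$. Call $g$ *open* if $\lambda_g<\gamma_g$.

**Lemma 8.** *For every segment $i$:*

1. *$\mu^i_g(\lambda)$ is nonincreasing in $\lambda$, and $\mu^i_g(\lambda)\ge y^i(A_g)$ if $g$ is open;*
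2. *some $z\in D_i(p(\lambda))$ has $z(A_g)=\mu^i_g(\lambda)$ for all $g$;*
3. *if $\mu^i_g(\lambda)=y^i(A_g)$ for all open $g$, then $y^i\in D_i(p(\lambda))$.*

*Proof.* Let $\lambda\le\lambda'$. Apply Lemma 3 to $p(\lambda)$ and $p(\lambda')+\epsilon\mathbf 1_{A_g}$. Together with (2), this gives $\mu^i_g(\lambda')\le\mu^i_g(\lambda)$. If $g$ is open, Lemma 3 also applies to $p(\lambda)$ and $\pi'$. This proves part 1.

For part 2, let $z$ minimize $\sum_gz(A_g)$ over $D_i(p(\lambda))$. If $z(A_g)>\mu^i_g(\lambda)$, Lemma 1(2) gives an exchange that lowers $z(A_g)$. By nestedness it raises no other term of the sum, a contradiction.

For part 3, take $z$ from part 2. The prices of $z$ and $y^i$ change by the same amount from $p(\lambda)$ to $\pi'$. Therefore

$$U_i(y^i,p(\lambda))-U_i(z,p(\lambda))=U_i(y^i,\pi')-U_i(z,\pi')\ge0.\qquad∎$$

**Theorem 9.** *Let $d_1,\dots,d_\ell$ be positive integers.*

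1. *In every market of substitutes segments, every $d$-complete word is a schedule for every pair of feasible assignments with differences $d$.*
2. *There is a market of substitutes segments, with multi-unit bundles, and a pair of feasible assignments with differences $d$ for which every schedule is $d$-complete.*

*Hence the worst-case number of feasible single reassignments is exactly $L(d)$.*

*Proof.* Let $w$ be $d$-complete. Start with $\lambda=0$ and $z^k=x^k$ for all $k$. At position $t$, with $i=w_t$, do the following.

- Increase $\lambda$ to a maximal vector $\lambda\le\gamma$ such that $z^k\in D_k(p(\lambda))$ for all $k\ne i$.
- If $y^i\in D_i(p(\lambda))$, set $z^i:=y^i$. Otherwise take $z^i$ from Lemma 8(2).

The new assignment is supported by $p(\lambda)$. In both cases, Lemma 8 gives

$$z^i(A_g)=\mu^i_g(\lambda)\quad\text{for all open }g.\tag{5}$$

Say that segment $k$ *blocks* $g$ if $\mu^k_g(\lambda)<z^k(A_g)$. By (2) and maximality, after position $t$ every open $g$ is blocked by a segment other than $w_t$.

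Suppose some segment $i$ does not end at $y^i$. Let $s$ be the last position of $i$ in $w$. By Lemma 8 and (5), after position $s$ there is an open $g$ with $z^i(A_g)>y^i(A_g)$. Fix this $g$. It has been open from the start.

Define the *excess* of segment $k$ as $z^k(A_g)-y^k(A_g)$. It is initially at most $d_k$. Up to position $s$, Lemma 8(1) and (5) give three facts:

- every excess is nonnegative and nonincreasing;
- a segment that blocks $g$ has positive excess;
- such a segment keeps blocking $g$ until its next turn, and its excess drops at that turn.

Put $t_0:=1$. Given $t_{a-1}\le s$, let $k_a\ne w_{t_{a-1}}$ block $g$ after position $t_{a-1}$. Let $t_a$ be the next position of $k_a$ in $w$, or $\infty$ if there is none. Stop at the first index $c$ with $t_c>s$. We have $k_c\ne i$. Indeed, if $t_{c-1}=s$ this holds by the choice of $k_c$, and if $t_{c-1}<s$ then $i$ occurs again by position $s$.

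Consider the word $u:=k_1\cdots k_c\,i$. Its consecutive letters differ. Each of $k_1,\dots,k_{c-1}$ accounts for a separate drop in the excess of that segment. After these drops, $k_c$ and $i$ still have positive excess. So $u$ is $d$-bounded.

Since $k_1\ne w_1$, the leftmost embedding of $k_1\cdots k_c$ in $w$, if one exists, uses the positions $t_1,\dots,t_c$. No $i$ occurs after position $s$, so $u$ is not a subsequence of $w$. This contradicts completeness and proves part 1.

For part 2, list the $d$-bounded words as $u_1,\dots,u_{m-1}$; this defines $m$. Append letters to $u_g$ to obtain a word $\bar u_g$ with exactly $d_i$ copies of each $i$. Let $\tau_g(i,a)$ be the position of the $a$th copy of $i$ in $\bar u_g$. Segment $i$ has the bundles (4) with $x=x^i:=d_i(e_2+\dots+e_m)$ and $h=h_i\in\{0,\dots,d_i\}^{m-1}$. Its valuation is

$$v_i:=-\sum_g\sum_{a=1}^{h_i(g)}\tau_g(i,a).$$

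Lemma 5 shows that it is a substitutes segment. Up to a term independent of the bundle, its surplus is

$$\sum_g\sum_{a=1}^{h_i(g)}\big(\beta_g-\tau_g(i,a)\big).$$

So in every feasible assignment and for every $g$, the numbers $h_1(g),\dots,h_\ell(g)$ are the letter counts of a prefix of $\bar u_g$. This prefix includes the positions below $\beta_g$ and excludes those above.

Let $\theta$ have $h_i\equiv0$, and let $\theta'$ have $h_i\equiv d_i$. They are supported when $\beta\equiv0$ and $\beta\equiv\sum_id_i$ respectively. Also $y^i-x^i=d_i(e_1-e_m)$, so the differences are $d$.

Along any schedule, the prefix of $\bar u_g$ starts empty and ends as the whole word. Reassigning segment $i$ adds or removes only letters $i$. Thus each position of $u_g$ is first covered at a turn of its own letter. These turns occur in order, and they are distinct because consecutive letters of $u_g$ differ. Hence the schedule contains every $u_g$. ∎

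In particular, let each of $\ell$ segments change by one exchange. The distance is $\ell$ for unit demand, whereas its worst case for substitutes segments is $(1-o(1))\ell^2$.

### 4.2 Simultaneous Feasibility and StackMST

**Proposition 10 (Simultaneous Feasibility).** *For substitutes segments, two feasible assignments that differ by one elementary reassignment have a common supporting price vector.*

*Proof.* Let $i$ be the changed segment. Choose a maximal $\lambda$ with $0\le\lambda\le\gamma$ such that $p(\lambda)$ supports $\theta$. By (2), every open $g$ has a segment $k$ with $\mu^k_g(\lambda)<x^k(A_g)$. Lemma 8(1) forces $k=i$, and gives

$$y^i(A_g)\le\mu^i_g(\lambda)\le x^i(A_g)-1\le y^i(A_g).$$

By Lemma 8(3), $p(\lambda)$ also supports $\theta'$. ∎

Now consider a Stackelberg game with any number of followers, each buying a cheapest basis of its own matroid. Treat all elements as products, and let $P$ fix the prices of the fixed-cost elements. The zero valuation on the bases satisfies (1) by symmetric basis exchange [3].

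Proposition 10 therefore contains both [12, Proposition 10] and [12, Theorem 20]. The latter is the case StackMST of one follower buying a spanning tree. By Theorem 2, any two feasible tuples of bases are joined by feasible single-element exchanges. Unchanged followers do not move, and each other follower makes at most as many exchanges as its rank.

## 5 Results Beyond Gross Substitutes

Without (1), the unit-demand theorem can be broken by a segment whose own purchase does not change.

**Theorem 11.** *For a monotone valuation $v$ on subsets of the products, the following are equivalent.*

1. *$v$ is gross substitutes.*
2. *In every market of unit-demand segments and one further segment with valuation $v$, two feasible assignments that agree on that segment and differ in $\ell$ others are joined by $\ell$ feasible single reassignments.*

*Proof.* Theorem 2 shows that 1 implies 2. Recall the gross substitutes condition: if $p\le q$ and $S\in D(p)$, then some bundle in $D(q)$ contains $\{j\in S:p_j=q_j\}$. Suppose it fails.

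We claim that some $\bar\pi\in\mathbb R^m$ has $D(\bar\pi)=\{S,T\}$ with $|T\setminus S|\ge2$. Witnesses of this kind are known [2, Appendix C], and we include the argument. Assume there is none, and let $p\le q$ and $S\in D(p)$. Choose a generic $\tilde p$ near $p$ with $D(\tilde p)=\{S\}$. Raise its coordinates one at a time until $\tilde p+q-p$ is reached. No three $0/1$ vectors are collinear, so at most two bundles tie at any point of this path. Each change of demand therefore drops only the product being raised. Letting $\tilde p\to p$ yields the gross substitutes condition, a contradiction.

Take distinct $a,b\in T\setminus S$. Monotonicity gives $\bar\pi_a,\bar\pi_b>0$, since neither $S\cup\{a\}$ nor $S\cup\{b\}$ is demanded. For small $\epsilon>0$, the bundle $S$ is demanded at both vectors $\bar\pi\pm\epsilon(e_a-e_b)$. Negatively priced products lie in $S\cap T$. By monotonicity, $S$ stays demanded when their prices are raised to zero, which we now do.

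Add the following unit-demand segments. All unlisted reservation prices are zero.

- For each $j\in(S\triangle T)\setminus\{a,b\}$, one segment values $j$ at $\bar\pi_j$. It buys $j$ if $j\in T$, and nothing otherwise.
- Two segments value $a$ at $\bar\pi_a-\epsilon$ and $b$ at $\bar\pi_b-\epsilon$. Both buy $a$ in $\theta$, and both buy $b$ in $\theta'$.

The segment with valuation $v$ buys $S$. The two price vectors above show that $\theta$ and $\theta'$ are feasible. In the middle of a two-step path, one of the last two segments buys $a$ and the other buys $b$. Supporting prices would satisfy $\pi_j\ge\bar\pi_j$ on $S\setminus T$ and $\pi_j\le\bar\pi_j$ on $T\setminus S$, strictly at $a$ and $b$. Then $T$ would have larger surplus than $S$. So statement 2 fails. ∎

Next, suppose each product has a supply limit, prices are only required to be nonnegative, and every segment may buy nothing. For substitutes segments, any two feasible assignments within the limits are connected within the limits. To see this, apply Theorem 2(1) to each of them and the empty assignment. One other segment changes the situation.

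**Theorem 12.** *It is PSPACE-hard to decide whether two feasible assignments are joined by feasible single reassignments within given supply limits. This holds even if every $N_i\le2$, all segments but one are unit-demand, and the remaining segment has a fixed monotone submodular valuation on three products.*

*Proof.* Consider a cubic graph with edge weights 1 and 2. Call an orientation *legal* if every vertex has incoming weight at least 2. It is PSPACE-hard to decide whether two legal orientations are joined by single edge reversals through legal orientations [7].

Create products $a,b,c$ with supplies $1,1,2$. For each vertex, create a product whose supply is its total incident weight minus 2. Create the following segments, with unlisted reservation prices zero.

- A *special* segment of size 1 buys subsets $S\subseteq\{a,b,c\}$, with value $\min\{2,\ |S\cap\{a,b\}|+2|S\cap\{c\}|\}$.
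- Two unit-demand *guards* of size 1 value each of $a,b,c$ at 1.
- Each edge is a unit-demand segment whose size is its weight. It values $a$ and each of its two ends at 1.

Call an assignment *standard* if the special segment buys $\{a,b\}$, both guards buy $c$, and each edge buys one of its ends. Zero prices support every standard assignment. Regard the purchased end as the tail. Then the standard assignments within the limits are exactly the legal orientations.

It remains to show that a feasible single reassignment within the limits keeps an assignment standard. Let $\pi$ support the new assignment. At least one guard still buys $c$, so $\pi_c\le\min\{1,\pi_a,\pi_b\}$. The special segment thus strictly prefers $\{c\}$ to each of $\emptyset$, $\{a\}$ and $\{b\}$. It cannot move to a bundle containing $c$, which is sold out. So it still buys $\{a,b\}$, and this requires $\pi_a+\pi_b\le\pi_c$.

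These inequalities force $\pi_a=\pi_b=\pi_c=0$. Every unit-demand segment must therefore buy a product that it values at 1. Since $a$ and $b$ are sold out, the assignment is standard. ∎

## 6 Conclusions

For gross substitutes valuations, we obtained a sharp bound on elementary reassignments and the exact worst case for single reassignments. Among monotone set valuations, these are precisely the ones whose presence leaves the unit-demand theorem intact. The results concern feasibility and do not control revenue along the path. A path of nondecreasing revenue need not exist even for one product [12, Example 13].
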